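# Optimal Linear Decision Trees for Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a family of subsets of $n$ elements with unknown real weights, how many linear sign tests are needed to find a lightest member? The best general upper bound we know of is $\tilde O(n^2)$, while counting faces gives a lower bound of $\Omega(n\log n)$. We close this gap: every family has a deterministic linear decision tree of depth $O(n\log n)$. More generally, the worst-case depth needed to optimize over a subset of $\{0,\dots,B\}^n$ is $\Theta(n\log(nB))$. As consequences we obtain trees of optimal depth, up to constants, for 3-SUM, sorting sumsets, and subset sum. The proof adapts the cluster inference method that Hopkins, Kane, Lovett, and Mahajan introduced for learning from noisy comparisons.

## 1 Introduction

Shortest paths, matchings, cuts, and traveling salesman tours are instances of one task. A family $\mathcal F$ of subsets of $[n]$ is fixed, a weight vector $w\in\mathbb R^n$ is given, and we must find a member of $\mathcal F$ of least weight. Most combinatorial algorithms for this task only add and compare weights. The *linear decision tree* model isolates the information such algorithms need: each test of the sign of a linear form in $w$ costs one query, and all other computation is free.

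The model was first studied as a source of lower bounds. Dobkin and Lipton [3] proved that subset sum requires depth $\Omega(n^2)$, and Yao and Rivest [17] bounded the cost of testing membership in a polyhedron by counting its faces. Meyer auf der Heide [15] then showed that subset sum has trees of polynomial depth. Polynomial bounds followed for the traveling salesman problem [11] and for point location in any hyperplane arrangement [14]. Using the inference dimension of [10], Kane, Lovett, and Moran [9] located a point among $N$ hyperplanes with coefficients in $\{-1,0,1\}$ in depth $O(n\log n\log N)$. Hopkins, Kane, Lovett, and Mahajan [8] obtained nearly the same bound for arbitrary hyperplanes using randomness.

Applied to the differences of feasible sets, [9] optimizes over $\mathcal F$ in depth $O(n\log n\log|\mathcal F|)$. Recently, Cohen-Addad et al. [2] achieved $O(n\log^2 n\log|\mathcal F|)$ while comparing only feasible sets. Both bounds are at least quadratic when $|\mathcal F|=2^{\Omega(n)}$. Point location cannot avoid this, since it sorts the whole family and there may be $2^{\Omega(n^2)}$ possible orders. Yet the optimum is described by $n$ bits, and face counting gives only $\Omega(n\log n)$. Is the true complexity quadratic or nearly linear?

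We show that it is $\Theta(n\log n)$. For the traveling salesman problem on $m$ cities, this lowers the depth from $O(m^3\log^2m)$ to $O(m^2\log m)$.

Our starting point is the work of Hopkins, Kane, Lovett, and Mahajan [7] on active learning when nearly tied comparisons are unreliable. Their learner either finds comparisons it can trust or detects a cluster. In the second case it infers everything in a fixed expansion of the cluster's convex hull. Our problem has no noise, but we create some on purpose. We replace $w$ by one of $2^{O(n\log n)}$ hypotheses that predict the queries we need except at near ties, and then make progress through a similar dichotomy.

The result has two limitations. Like those of [2, 9], it bounds queries and not running time. Also, our queries compare two points in the *convex hull* of the feasible set, and may be dense. We do not improve the bounds for trees that compare only feasible sets [2] or use only sparse queries [9].

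Sections 1.1, 1.2, and 1.3 give definitions, results, and techniques. Section 2 proves the lower and upper bounds for optimization, and Section 3 treats point location.

### 1.1 Preliminaries

#### 1.1.1 Linear Decision Trees

A *linear decision tree* (LDT) on input $w\in\mathbb R^n$ is a finite ternary tree whose inner nodes branch on the sign of an affine function of $w$. Write $w(x)=\langle w,x\rangle$. A tree *optimizes over* a finite set $X$ if, for every $w$, it outputs a minimizer of $w$ on $X$.

**Observation 1.1 (Perturbation).** *For fixed $v$, an LDT can be run on $w+\xi v$, for sufficiently small $\xi>0$, with the same number of queries to $w$.*

Indeed, when a query with linear part $q$ returns zero, we use the sign of $\langle q,v\rangle$. For small $\xi$, every minimizer of $w+\xi v$ minimizes $w$. If $v$ is injective on $X$, so is $w+\xi v$. It therefore suffices to handle weights that are injective on $X$.

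#### 1.1.2 Clusters and Inference

For an affine function $u$ and a finite nonempty set $Y\subset\mathbb R^n$, define the seminorm
$$\|u\|_Y=\max_Y u-\min_Y u .$$
In the terminology of [7], $Y$ is a $\|u\|_Y$-cluster with respect to $u$. We write $|\cdot|$ for the Euclidean norm of a vector.

**Definition 1.2 (Inference).** A set $C$ *infers* a point $y$ if $u(y)\le \max_C u+n\|u\|_C$ for every affine $u$.

If $C$ infers every point of $Y$, then applying the definition to $u$ and $-u$ gives
$$\|u\|_Y\le 3n\,\|u\|_C. \tag{1}$$

#### 1.1.3 Lattice Volume

Let $Y\subset\mathbb Z^n$ be finite, of affine dimension $d$. Its *lattice volume* $V(Y)$ is $d!$ times the volume of $\operatorname{conv}Y$, measured so that the lattice $\operatorname{aff}(Y)\cap\mathbb Z^n$ has covolume 1. This is a positive integer, equal to 1 for a point. We use the standard pyramid formula in the form
$$V(Y\cup\{y\})\ge V(Y)\qquad\text{for } y\in\mathbb Z^n\setminus\operatorname{aff}(Y). \tag{2}$$
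The ratio of the two sides is the lattice height of $y$ over $Y$. Thus $V$ is monotone under inclusion, and $V(Y)\le n!\,B^n$ for $Y\subseteq\{0,\dots,B\}^n$.

### 1.2 Our Results

#### 1.2.1 Linear Optimization

**Theorem 1.3 (Small Lattice Volume $\implies$ Shallow Trees).** *Let $X\subset\mathbb Z^n$ be finite, of affine dimension $d\ge1$. There is a deterministic LDT that optimizes over $X$ with depth*
$$O\big(d\log(2d)+\log V(X)\big).$$
*In particular, for $n\ge2$ and $X\subseteq\{0,\dots,B\}^n$, the depth is $O(n\log(nB))$.*

No assumption is made on the weights. On a graph with $m$ weighted edges, the theorem gives depth $O(m\log m)$ for traveling salesman, Steiner tree, perfect matching, and minimum or maximum cut. Known tools show that the bound is tight in the worst case.

**Lemma 1.4.** *For all integers $n\ge2$ and $B\ge1$, there is a set $X\subseteq\{0,\dots,B\}^n$ such that every LDT optimizing over $X$ has depth $\Omega(n\log(nB))$.*

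#### 1.2.2 Point Location

Because Theorem 1.3 does not depend on $|X|$, it can solve many problems with the same weights at once.

**Corollary 1.5.** *For $n\geq 2$ and nonempty $X_1,\dots,X_N\subseteq\{0,\dots,B\}^n$, one deterministic LDT of depth $O(n\log(nNB))$ finds a minimizer of $w$ on every $X_i$.*

**Corollary 1.6.** *For $n\geq2$ and $h_1,\dots,h_N\in\{-B,\dots,B\}^n$, one deterministic LDT of depth $O(n\log(nNB))$ finds the sign of every $\langle h_i,w\rangle$.*

This removes a logarithmic factor from three bounds of [9].

| Problem | Depth in [9] | Depth here |
|---|---|---|
| $k$-SUM | $O(kn\log^2n)$ | $O(kn\log n)$ |
| Sorting the sumset of two $n$-element sets | $O(n\log^2n)$ | $O(n\log n)$ |
| Subset sum | $O(n^2\log n)$ | $O(n^2)$ |

For 3-SUM, sumsets, and subset sum, these match the classical counting lower bounds (see [3, 9]).

### 1.3 Techniques

#### 1.3.1 Near Ties as Noise

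The function $w-\min_X w$ is a nonnegative combination of fixed functions attached to a chain of faces of $\operatorname{conv}X$. A lattice polytope has few such chains, by a volume argument like the one that bounds the number of facets of a 0/1 polytope [18]. Rounding the coefficients gives a small hypothesis class. As in the weight reduction of Frank and Tardos [5], very large gaps between scales can be shortened. One hypothesis then approximates $w$, up to scaling, on *every* subset of $X$ containing the optimum. What we learn about this hypothesis remains useful as the candidate set shrinks.

#### 1.3.2 Cluster Detection and Inference

We keep multiplicative weights on the hypotheses [13]. Either one query robustly separates two constant fractions of the weight, or a constant fraction forms a cluster. A cluster proposes a model for $w$, and we keep only the candidates that are nearly optimal for that model.

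Checking a model from scratch takes about $n$ queries, which is too many. Here we use the geometric lemma of [7]: a point that a set does not infer increases the volume of its hull by a constant factor. We check the model only on the points needed for the surviving candidates to infer the discarded ones. The number of checks is at most the drop in dimension plus a constant times the drop in log lattice volume, so the total telescopes.

#### 1.3.3 Audits

These checks are conditional on the model being right on the survivors. We test that condition with random linear combinations, a device also used in [8], and backtrack when a test fails, as in noisy search [4]. Each misleading test wastes only a constant number of queries, amortized. A uniform convergence argument then lets us fix the random choices for all $w$ at once.

## 2 Linear Optimization

### 2.1 Lower Bounds

The proof combines the face counting of Yao and Rivest [17] with a theorem of Bárány and Pór [1]: for large $n$ there are $n$-dimensional 0/1 polytopes with at least $(cn/\log n)^{n/4}$ facets, where $c>0$ is absolute.

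**Lemma 2.1 (Restatement of Lemma 1.4).** *Some $X\subseteq\{0,\dots,B\}^n$ requires depth $\Omega(n\log(nB))$.*

*Proof.* Take the product of $\lfloor n/2\rfloor$ copies of $\{(t,t^2):t\in\mathbb Z,\ 0\le t\le\sqrt B\}$. It has $(B+1)^{\Omega(n)}$ points, each the unique minimizer of some $w$. Counting leaves gives $\Omega(n\log(B+1))$.

It remains to prove $\Omega(n\log n)$ for large $n$. Let $X$ be the vertex set of the Bárány–Pór polytope, and consider a tree of depth $T$. Let $a$ be an inner facet normal. For all large $t$, the input $ta$ reaches the same leaf, whose output $x$ lies on that facet. The recession cone of the closure of this leaf contains $a$, and is contained in the cone $N_x$ of weights minimized at $x$.

If $a=u+u'$ with $u,u'\in N_x$, then $u$ and $u'$ are minimized on the whole facet, so both are nonnegative multiples of $a$. Hence $a$ spans an extreme ray of the recession cone. A cone defined by $T$ constraints has at most $2^T$ faces, and there are at most $3^T$ leaves. So the polytope has at most $6^T$ facets. ∎

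### 2.2 Cluster Inference

Choose an origin in $X$ and a basis of the lattice $\operatorname{aff}(X)\cap\mathbb Z^n$. In these coordinates, the coefficients of $w$ are linear functions of the original ones. We may therefore assume for the rest of Section 2 that $X$ is full-dimensional, so $d=n$. Define
$$\Phi(Y)=\dim Y+\log_{4/3}V(Y),\qquad K=\max\{3,\lceil\Phi(X)\rceil\}.$$
Then $\Phi$ is nonnegative and monotone, and $K\ge n$. The next lemma is a lattice version of the volume growth argument of [7].

**Lemma 2.2 (Cluster Inference).** *For nonempty $C\subseteq Y\subseteq X$, there is a set $S\subseteq Y$ with $|S|\le\Phi(Y)-\Phi(C)$ such that $C\cup S$ infers every point of $Y$.*

*Proof.* Add uninferred points one at a time. It suffices to show that if $C$ does not infer $y$, then $\Phi(C\cup\{y\})\ge\Phi(C)+1$. If $y\notin\operatorname{aff}(C)$, this follows from (2).

Otherwise, take $u$ with $u(y)>\max_Cu+n\|u\|_C$, and let
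$$Q=\frac{y+n\operatorname{conv}C}{n+1}\subseteq\operatorname{conv}(C\cup\{y\}).$$
On $Q$ we have $u\ge (u(y)+n\min_Cu)/(n+1)>\max_Cu$, so $Q$ is disjoint from $\operatorname{conv}C$. Its volume is at least $(n/(n+1))^n\ge1/3$ times that of $\operatorname{conv}C$. Thus $V$ grows by a factor of at least $4/3$. ∎

For each nonempty $Y\subseteq X$, apply the lemma with $C=\{y_0\}$ for some $y_0\in Y$, and fix the resulting set $S$. Let $a_Y(u)\in\mathbb R^K$ list the values $u(y)-u(y_0)$ for $y\in S$, padded with zeros. The map $a_Y$ is linear, and by (1),
$$|a_Y(u)|\le\sqrt K\,\|u\|_Y,\qquad \|u\|_Y\le 6K\,|a_Y(u)|. \tag{3}$$
If $u$ is not constant on $Y$, its *direction* is the unit vector $\bar u=a_Y(u)/|a_Y(u)|$.

### 2.3 A Small Hypothesis Class

A *flag* of a $d$-dimensional polytope is a chain of faces of dimensions $0,\dots,d-1$.

**Lemma 2.3.** *A $d$-dimensional lattice polytope $P$ has at most $(d+1)!\,V(P)$ flags.*

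*Proof.* The case $d=0$ is trivial. For any vertex $y$, the pyramids with apex $y$ over the facets that miss $y$ subdivide $P$. By (2), these facets have total lattice volume at most $V(P)$. Fix $d+1$ affinely independent vertices. Every facet misses one of them, so $\sum_F V(F)\le(d+1)V(P)$. By induction, $P$ has at most $\sum_F d!\,V(F)\le(d+1)!\,V(P)$ flags. ∎

**Lemma 2.4 (Hypotheses).** *For $0<\eta<1$ there is a set $\mathcal H$ of affine functions, with $\log|\mathcal H|=O(K+n\log(K/\eta))$, that has the following property. For every $w$ there is an $h^\star\in\mathcal H$ such that, for every $Y\subseteq X$ containing a minimizer of $w$ on $X$, some $c>0$ satisfies*
$$\|w-ch^\star\|_Y\le\eta\,\|w\|_Y .$$

*Proof.* Let $P=\operatorname{conv}X$ and $V=V(X)$. To each facet assign the affine function $x\mapsto\pm\det(x_1-x,\dots,x_n-x)$, where $x_1,\dots,x_n$ are affinely independent vertices of the facet. Choose the sign so that the function is nonnegative on $P$. On $X$ it takes integer values in $[0,V]$.

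For a nonempty proper face $F$, let $s_F$ be the sum of these functions over the facets containing $F$. Its zero set in $P$ is $F$. By Lemma 2.3, it takes integer values in $[0,D]$ on $X$, where $D=(n+1)!\,V^2$.

Put $\zeta=\eta/6$ and $R=\lceil\log_{1+\zeta}(nD/\zeta)\rceil$. Let $\mathcal H$ consist of all sums $\sum_i(1+\zeta)^{m_i'}s_{F_i}$ in which the $F_i$ form a chain of nonempty proper faces and $m_i'\in\{0,\dots,nR\}$. Every chain extends to a flag, so
$$|\mathcal H|\le(n+1)!\,V\,(nR+2)^n.$$
Since $R=(K/\eta)^{O(1)}$, this gives the stated size.

Given $w$, let $r=w-\min_Xw$. If $r\neq0$, its zero set in $P$ is a nonempty proper face $F$. Subtract the largest multiple of $s_F$ that keeps $r$ nonnegative on $X$. The zero set becomes a strictly larger face. Repeating this gives
$$r=\sum_i\lambda_is_{F_i},\qquad\lambda_i>0,$$
over a chain of at most $n$ faces.

Let $m_i=\lfloor\log_{1+\zeta}\lambda_i\rfloor$. Sort these integers, shorten every consecutive gap larger than $R$ to $R$, and shift so that the smallest is 0. Call the results $m_i'$, and let $h^\star\in\mathcal H$ be the corresponding sum. Whenever $m_i\le m_j$, the differences $m_j-m_i$ and $m_j'-m_i'$ are either equal or both at least $R$.

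Now fix $Y$. It contains a zero of $r$, so $W:=\|w\|_Y=\max_Yr$. Ignore all terms whose $s_{F_i}$ vanishes on $Y$. If none remain, there is nothing to prove. Otherwise let $j$ be a remaining index with $m_j$ largest, and set $c=(1+\zeta)^{m_j-m_j'}$. By integrality, $W\ge\lambda_j$.

If the two differences for index $i$ are equal, the coefficients of $s_{F_i}$ in $r$ and $ch^\star$ differ by at most $\zeta\lambda_i$. Together, these terms contribute at most $\zeta W$ to $|r-ch^\star|$ on $Y$. For every other index, both coefficients lie in $[0,\,2\zeta\lambda_j/(nD)]$. Together, those terms contribute at most $2\zeta W$. Hence $\|w-ch^\star\|_Y\le6\zeta W=\eta W$. ∎

### 2.4 Cluster Detection

We next show that when the hypotheses contain no cluster, a single query can separate them with a margin.

**Lemma 2.5 (Cluster Detection).** *Let $\pi$ be a finitely supported distribution on unit vectors in $\mathbb R^K$, let $0<\sigma<1$, and put $\theta=\sigma/(4000K)$. At least one of the following holds.*

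1. *A ball of radius $\sigma$ about a support point has mass at least $1/100$.*
2. *For some unit vector $q$, the events $\langle q,u\rangle>\theta$ and $\langle q,u\rangle<-\theta$ each have mass at least $1/4$.*

*Proof.* Suppose the first alternative fails. Then every ball of radius $\sigma/2$ has mass below $1/100$. For independent $u,u'\sim\pi$, it follows that $\sin\angle(u,u')\ge\sigma/4$, except with probability at most $2/100$.

Let $G$ be a $2\times K$ standard Gaussian matrix. Given $u$ and $u'$, the determinant $\det(Gu,Gu')$ is distributed as $\sin\angle(u,u')$ times the determinant of a $2\times2$ standard Gaussian matrix. The latter has density $\frac12e^{-|t|}$. Therefore $|\det(Gu,Gu')|\le\sigma/400$ with probability at most $3/100$. By two applications of Markov's inequality, we can fix $G$ so that
$$\|G\|_F^2\le5K,\qquad \Pr_{u,u'}\big[|\det(Gu,Gu')|\le\sigma/400\big]\le 6/100 .$$

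Choose a unit vector $z\in\mathbb R^2$ such that $\langle z,Gu\rangle\ge0$ and $\langle z,Gu\rangle\le0$ each have mass at least $1/2$. Such a $z$ exists because the two conditions define antipodal closed sets that cover the circle.

Suppose $Gu$ and $Gu'$ both lie in the strip $|\langle z,\cdot\rangle|\le\theta\sqrt{5K}$. Then their determinant has absolute value at most $10K\theta=\sigma/400$. So the strip has mass at most $\sqrt{0.06}<1/4$. Since $0<|G^\top z|\le\sqrt{5K}$, we may take $q=G^\top z/|G^\top z|$. ∎

To test the model proposed by a cluster, we estimate a norm $|a|$ by $|\langle g,a\rangle|$. For a parameter $\Lambda>1$, call $g$ *misleading* for $a$ unless
$$|a|/\Lambda\le|\langle g,a\rangle|\le\Lambda|a|.$$
The following lemma fixes these test vectors in advance. Its proof is double sampling with a large second sample, as in [12].

**Lemma 2.6 (Fixed Probes).** *For every $0<\beta<1$ there is a constant $\Lambda$ with the following property. Let $T\ge2n/\beta$, and fix at most $2^T$ sequences $(A_1,\dots,A_T)$ of linear maps $\mathbb R^n\to\mathbb R^K$. There are vectors $g_1,\dots,g_T$ of norm $\sqrt K$ such that, for each sequence and every $w\in\mathbb R^n$, the vector $g_i$ is misleading for $A_iw$ for at most $\beta T$ indices $i$.*

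*Proof.* Let $\Lambda=2m$ for a large integer $m$. If $g$ is uniform on the sphere of radius $\sqrt K$ and $|a|=1$, then $\langle g,a\rangle$ has variance 1. Since $K\geq3$, its density is at most $1/2$. So $g$ is misleading with probability at most $\Lambda^{-1}+\Lambda^{-2}\le1/m$.

For each $i$, draw $m$ independent copies of $g$ and select one uniformly to be $g_i$. Fix a sequence of maps. Let $\mathcal E$ be the event that, for some $w$, more than $\beta T$ selected vectors are misleading. Let $\mathcal E'$ be the event that this happens for a $w$ for which at most $3T$ of all $mT$ vectors are misleading.

Condition on the selected vectors, and fix a witness $w$ for $\mathcal E$. The expected number of misleading unselected vectors is at most $T$. Markov's inequality gives $\Pr[\mathcal E]\le2\Pr[\mathcal E']$.

Now condition instead on all $mT$ vectors. Which of them are misleading is determined by the signs of $2mT$ quadratic polynomials in $w$. By Warren's theorem [16], in the form that allows zero signs [6], any $s\ge n$ polynomials of degree at most two in $n$ variables have at most $(16es/n)^n$ sign patterns. Since $(T/n)^n\le e^T$ and $n\le\beta T/2$, the number of patterns here is at most
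$$(32emT/n)^n\le(32e^2)^T\,m^{\beta T/2}.$$

Fix a pattern with at most $3T$ misleading vectors. The number of them selected is a sum of independent indicators with total mean at most $3T/m$. By a Chernoff bound, it exceeds $\beta T$ with probability at most $(3e/(\beta m))^{\beta T}$. Summing over patterns and sequences bounds the failure probability by
$$2\,(192e^3/\beta)^T\,m^{-\beta T/2}.$$
This is less than 1 when $m$ is large in terms of $\beta$. ∎

### 2.5 The Decision Tree

**Theorem 2.7 (Restatement of Theorem 1.3).** *For full-dimensional $X\subset\mathbb Z^n$, some deterministic LDT optimizes over $X$ with depth $O(n\log(2n)+\log V(X))$.*

Assume that $w$ is injective on $X$, and let $x^\star$ be its minimizer. An absolute constant $\beta$, chosen at the end of the proof, determines $\Lambda$ through Lemma 2.6. Set
$$M=4000K^3\Lambda^{2\lceil\log_2K\rceil+1}=K^{O(1)},$$
$$\tau=M^{-2},\qquad\rho=M^{-4},\qquad\varepsilon=M^{-5},\qquad\sigma=M^{-6},\qquad\eta=M^{-8}.$$
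Take $\mathcal H$ and $h^\star$ from Lemma 2.4. Let $\theta=\sigma/(4000K)$, so that $\theta\ge M^{-7}$.

The algorithm maintains a weight for each hypothesis, initially 1, and a stack of *levels*, initially empty. A level $(Y,Y',p,L,E)$ consists of sets $Y'\subseteq Y$, a known affine model $p$, a scale $L$, and the error $E=w-Lp$. The scale and the error are stored as linear expressions in $w$. The *current set* is the $Y'$ of the top level, or $X$ if the stack is empty.

For the current set $Y$ and a known affine function $u$, fix a maximizer $y_u^+$ and a minimizer $y_u^-$ of $u$ on $Y$. Define $\ell_u(f)=f(y_u^+)-f(y_u^-)$. Then
$$|\ell_u(f)|\le\|f\|_Y,\qquad \ell_u(u)=\|u\|_Y.$$

A *probe* of $f$ on $Y$ compares the value $|\langle g_i,a_Y(f)\rangle|$ with a threshold, using the next unused vector $g_i$ of norm $\sqrt K$. It costs two queries, and it is misleading if $g_i$ is misleading for $a_Y(f)$. By (3), its value never exceeds $K\|f\|_Y$.

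---

**Algorithm 1.** While the current set $Y$ has at least two points, run a round consisting of Step 1 and one of Steps 2a and 2b. Tildes denote the data of the top level. All unspecified choices follow fixed deterministic rules.

**Step 1 (audit).** If the stack is nonempty, probe $\tilde E$ on $Y$. If the value exceeds $K\rho\tilde L$, pop the top level and end the round.

If the round continues, apply Lemma 2.5 to the weighted directions of the hypotheses on $Y$. For this round, any hypothesis that is constant on $Y$ is represented by a fixed affine function that is injective on $X$.

**Step 2a (cluster).** Let $p$ be the hypothesis at the center of the ball, scaled so that $\|p\|_Y=1$. Put
$$L=\ell_p(w),\qquad E=w-Lp,\qquad Y'=\{x\in Y:\ p(x)\le\min\nolimits_Yp+\tau\}.$$
Let $S$ be given by Lemma 2.2 for $Y'\subseteq Y$, and let $k=|S|$. To *reject* means to halve the weights of the hypotheses in the ball and end the round.

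- (i) If the stack is nonempty, let $u=\tilde p-\ell_p(\tilde p)p$. If $|\ell_p(\tilde E)|$ or $|\ell_u(\tilde E)|$ exceeds $\rho\tilde L$, pop the top level and end the round.
- (ii) Reject unless $L>0$.
- (iii) For $s=0,\dots,\lceil\log_2k\rceil$, make $2^s$ probes of $E$ on $Y$. Reject if at least half of them exceed $t_s=\Lambda^{2s}\varepsilon L$.
- (iv) Reject unless $|E(y)-E(y_p^-)|\le\rho L$ for all $y\in S$.
- (v) Push $(Y,Y',p,L,E)$.

**Step 2b (no cluster).** Ask whether $\langle q,a_Y(w)\rangle>0$. If so, halve the weights of the hypotheses with $\langle q,\bar h\rangle<-\theta$. If not, halve the weights of those with $\langle q,\bar h\rangle>\theta$.

**Step 3.** When the current set is a single point, output it.

---

Since $(n+1)\tau<1$, the set $Y'$ does not infer $y_p^+$. Thus in Step 2a,
$$1\le k\le\Phi(Y)-\Phi(Y'). \tag{4}$$

Call a level, whether pushed or only proposed, *accurate* if $L>0$ and $\|E\|_Y\le\rho L$. Call it *sound* if $\|E\|_{Y'}\le M\rho L$. An accurate level passes Step 1 and test (i) for every choice of probes, so **an accurate level is never popped**. We first show that it is enough to audit the top level.

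**Lemma 2.8 (Reliability).** *If the top level is sound, then $x^\star$ lies in the current set.*

*Proof.* Let $(Y,Y',p,L,E)$ be a sound level on the stack. By soundness and test (iv), every value of $E$ on $Y'\cup S$ is within $M\rho L$ of $E(y_p^-)$. By (1),
$$\|E\|_Y\le6nM\rho L\le\tau L. \tag{5}$$
Every $x\in Y\setminus Y'$ therefore satisfies $w(x)-w(y_p^-)>\tau L-\tau L=0$. So this level does not discard $x^\star$.

It remains to show that the level beneath it, if there is one, is also sound. Mark its data with tildes. Its surviving set is $Y$, so $\|\tilde p\|_Y\le\tau$. Test (i) gives
$$L=\ell_p(\tilde E)+\tilde L\,\ell_p(\tilde p)\le(\rho+\tau)\tilde L\le2\tau\tilde L .$$
With $u$ as in test (i), expanding the definitions gives
$$\tilde E=\ell_p(\tilde E)\,p+E-\tilde Lu. \tag{6}$$
Apply $\ell_u$ to (6) and use test (i) to obtain $\tilde L\|u\|_Y\le2\rho\tilde L+\|E\|_Y$. Substituting this bound into (6) and using (5),
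$$\|\tilde E\|_Y\le3\rho\tilde L+2\|E\|_Y\le(3\rho+4\tau^2)\tilde L=7\rho\tilde L\le M\rho\tilde L .$$
By induction all levels are sound, and none discards $x^\star$. ∎

A level whose surviving set is a single point is sound. Hence the output of Step 3 is always correct. To bound the number of queries, we show that $h^\star$ rarely loses weight.

**Lemma 2.9.** *If the weight of $h^\star$ is halved in a round, then that round has a misleading probe in Step 1.*

*Proof.* Consider a round that passes Step 1 without a misleading probe. If the stack is nonempty, then (3) gives
$$\|\tilde E\|_Y\le6K^2\Lambda\rho\tilde L\le M\rho\tilde L,$$
so $x^\star\in Y$ by Lemma 2.8. If the stack is empty, then $Y=X$ also contains $x^\star$.

By Lemma 2.4 and (3), $h^\star$ is nonconstant on $Y$ and
$$|\bar w-\bar h^\star|\le12K^2\eta\le\theta .$$
Thus Step 2b cannot halve its weight.

In Step 2a, suppose $\bar h^\star$ lies in the ball. Then $|\bar w-\bar p|\le2\sigma$. By (3), we can write $w=c(p+\delta)$ with $c>0$ and $\|\delta\|_Y\le12K^2\sigma\le1/2$. Consequently
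$$L=c(1+\ell_p(\delta))\ge c/2,\qquad E=c(\delta-\ell_p(\delta)p),$$
which gives
$$\|E\|_Y\le48K^2\sigma L\le\varepsilon L/K .$$
The proposed level is accurate, and no probe of $E$ exceeds $t_0$. So the round does not reject. ∎

**Lemma 2.10 (Amortization).** *There is an absolute constant $C_0\ge1$, independent of $\Lambda$, with the following property. At any time, if $b$ of the probes begun so far are misleading, then the number of queries made so far is at most*
$$C_0\big(K+\ln|\mathcal H|+b\big).$$

*Proof.* A single round costs $O(K)$ queries, so we need only count completed rounds. They fall into five classes.

*Rounds that push an accurate level.* Such a round costs $O(k)$. Its level stays on the stack, and the sets on the stack are nested. By (4), the total cost is $O(\Phi(X))=O(K)$.

*Rounds that reject at a stage $s\ge1$ of test (iii).* Such a round costs $O(2^s)$. If $|a_Y(E)|\le t_s/\Lambda$, at least half the probes in stage $s$ are misleading. Otherwise $|a_Y(E)|>\Lambda t_{s-1}$. Since stage $s-1$ passed, more than half of its probes are misleading. In either case the round contains at least $2^{s-2}$ misleading probes. The total cost is $O(b)$.

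*Rounds that pass test (iii) with an inaccurate level.* Such a round costs $O(k)$. Let $s=\lceil\log_2k\rceil$. If $|a_Y(E)|\le\Lambda t_s$, then
$$\|E\|_Y\le6K\Lambda^{2s+1}\varepsilon L\le M\varepsilon L=\rho L,$$
contrary to inaccuracy. So more than $k/2$ probes in the last stage are misleading, and the total cost is $O(b)$. This class includes every rejection in test (iv) and every push of an inaccurate level.

*Rounds that pop.* Each costs $O(1)$ and removes an inaccurate level. By the previous case, there are at most $b$ of them.

*All other rounds.* These run Step 2b, reject in test (ii), or reject at stage 0. Each costs $O(1)$ and multiplies the total weight by at most $199/200$. If there are $N$ of them, Lemma 2.9 gives
$$2^{-b}\le|\mathcal H|\,(199/200)^N .$$
Hence $N\le200(\ln|\mathcal H|+b)$. ∎

*Proof of Theorem 2.7.* Set $\beta=1/(2C_0)$. This fixes $\Lambda$, $M$, and $\mathcal H$, in that order. Let
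$$T=\big\lceil4C_0(K+\ln|\mathcal H|)\big\rceil\ge2n/\beta .$$

Every query of Algorithm 1 is a yes/no question about the sign of a linear form in $w$. The stack and the weights depend on $w$ and on the vectors $g_i$ only through the answers. So each string of $T$ answers determines, for every $i$, the linear map $A_i:w\mapsto a_Y(f)$ tested by the $i$-th probe, where $f$ is $E$ or $\tilde E$. We take $A_i=0$ if there is no $i$-th probe.

These sequences of maps number at most $2^T$ and do not depend on the $g_i$. Choose $g_1,\dots,g_T$ for them by Lemma 2.6.

Suppose that on some $w$ injective on $X$, the algorithm makes $T$ queries. At most $\beta T$ of the probes begun by then are misleading. Lemma 2.10 gives
$$T\le C_0(K+\ln|\mathcal H|)+C_0\beta T\le T/4+T/2,$$
a contradiction. The algorithm therefore stops within $T$ queries, and by Lemma 2.8 it outputs $x^\star$. Truncating the tree at depth $T$ and applying Observation 1.1 handles all $w$.

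**Query Complexity.** Since $1/\eta=K^{O(1)}$, Lemma 2.4 gives $T=O(K+n\log K)$. Finally, $n\ln K\le n\ln n+K$, so
$$T=O\big(n\log(2n)+\log V(X)\big).\qquad∎$$

## 3 Point Location

Both corollaries follow by applying Theorem 1.3 to a Minkowski sum.

**Corollary 3.1 (Restatement of Corollary 1.5).** *Minimizers of $w$ on $X_1,\dots,X_N\subseteq\{0,\dots,B\}^n$ can all be found in depth $O(n\log(nNB))$.*

*Proof.* Optimize over $X_1+\dots+X_N\subseteq\{0,\dots,NB\}^n$. Write the output in any way as $x_1+\dots+x_N$ with $x_i\in X_i$, which requires no queries. Each $x_i$ minimizes $w$ on $X_i$, since otherwise replacing it would improve the sum. ∎

**Corollary 3.2 (Restatement of Corollary 1.6).** *For $h_1,\dots,h_N\in\{-B,\dots,B\}^n$, the signs of all $\langle h_i,w\rangle$ can be found in depth $O(n\log(nNB))$.*

*Proof.* Discard any $h_i$ equal to zero, and fix $v$ with $\langle h_i,v\rangle\ne0$ for all remaining $i$. Let $X_i$ be a translate of $\{0,h_i\}$ inside $\{0,\dots,B\}^n$. Using Observation 1.1, run the tree of Corollary 3.1 on $w+\xi v$ and on $w-\xi v$.

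The two runs reveal the signs of $\langle h_i,w\pm\xi v\rangle$, which are nonzero for small $\xi$. If the two signs differ, then $\langle h_i,w\rangle=0$. Otherwise they equal the sign of $\langle h_i,w\rangle$. ∎

Take $B=1$. Then $k$-SUM has $N\le n^k$ hyperplanes, sorting a sumset has $N\le n^4$ hyperplanes in dimension $2n$, and subset sum has $N\le2^n$. This gives the table in Section 1.2.2.

## References

[1] I. Bárány and A. Pór. On 0-1 polytopes with many facets. *Advances in Mathematics* 161, 2001.

[2] V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, and D. P. Woodruff. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

[3] D. Dobkin and R. J. Lipton. A lower bound of $\frac12n^2$ on linear search programs for the knapsack problem. *Journal of Computer and System Sciences* 16, 1978.

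[4] U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing* 23, 1994.

[5] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.

[6] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[7] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Noise-tolerant, reliable active classification with comparison queries. *COLT*, 2020.

[8] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. *FOCS*, 2020.

[9] D. Kane, S. Lovett, and S. Moran. Near-optimal linear decision trees for $k$-SUM and related problems. *Journal of the ACM* 66, 2019.

[10] D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

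[11] M. Kolinek. A polynomial-time linear decision tree for the traveling salesman problem and other NP-complete problems. *Discrete & Computational Geometry* 2, 1987.

[12] J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for $\varepsilon$-nets. *Discrete & Computational Geometry* 7, 1992.

[13] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation* 108, 1994.

[14] S. Meiser. Point location in arrangements of hyperplanes. *Information and Computation* 106, 1993.

[15] F. Meyer auf der Heide. A polynomial linear search algorithm for the $n$-dimensional knapsack problem. *Journal of the ACM* 31, 1984.

[16] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133, 1968.

[17] A. C. Yao and R. L. Rivest. On the polyhedral decision problem. *SIAM Journal on Computing* 9, 1980.

[18] G. M. Ziegler. Lectures on 0/1-polytopes. In *Polytopes: Combinatorics and Computation*, Birkhäuser, 2000.
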